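# Coupon Calendars: Max–Min Incentive Schemes for Privacy-Sensitive Consumers Who Need Not Be Markov

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Sankar and Sarwate model a consumer's privacy sensitivity as a Markov chain whose transition probabilities the retailer has measured, for instance by a survey. We ask what the retailer can guarantee if these probabilities are right but the consumer need not be Markov. Throughout, a targeted coupon reveals the current state, and coupons do not affect the state. For two states with nonnegative one-step correlation we solve this max–min problem exactly, for every discount factor and initial belief. A deterministic *calendar* is optimal: it starts targeting on dates fixed in advance and pauses at the first rejection. The dates solve a lot-sizing problem, whose dual yields a least favourable consumer. From a stationary start, the guarantee per period is within $2\ell\lambda$ of the Markov optimum, where $\ell$ is the extra cost of one privacy violation and $\lambda$ is the probability of becoming alerted. The Markov-optimal threshold policy, in contrast, can do worse than never targeting. For several alerted levels and switching rates of order $\varepsilon\to0$, the minimax long-run regret is $\Gamma\sqrt\varepsilon+O(\varepsilon^{2/3})$, with $\Gamma$ the value of a network flow problem. We determine when the Markov chain is the worst case to first order, and when the levels can be ignored.

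**Keywords:** Privacy, partially observed control, distributional robustness, lot sizing, network flows.

## I. Introduction

A personalized coupon earns more than a generic one, unless it reaches a consumer who is worried about being tracked. Huang, Sankar and Sarwate [1] describe this risk by a hidden Markov chain on the states Normal and Alerted. They show that the retailer should target when its belief that the consumer is Alerted is below a threshold. In effect, the retailer targets until it is rejected, waits a fixed time, and tries again.

In [1] the transition probabilities are taken as known, and a survey is suggested as their source. Comparing attitudes in consecutive periods does determine these probabilities. It therefore determines how long a consumer stays alerted on average. It does not show that this time is geometric, or that successive spells are independent, and the threshold is computed from both properties. We ask which policy is best when the retailer knows the survey statistics and nothing more.

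### A. Main Contributions

We keep the costs and noiseless feedback of [1]. We allow every coupon-independent process, of any memory, that has the prescribed one-step transition probabilities. The first three results concern two states with nonnegative one-step correlation.

1. The discounted game between the retailer and the process has a saddle point for every initial belief. The retailer's optimal policy is a deterministic calendar (Theorem 1).
2. From a stationary start, it is optimal either never to target, or to target in every $n$-th period and after every accepted coupon. The period $n$ is explicit and does not depend on how easily the consumer is alerted (Corollary 1).
3. From a stationary start, dropping the Markov assumption costs at most $2\ell\lambda$ per period, for every discount factor (Theorem 2). Keeping the threshold policy can turn a profit into a loss (Proposition 1).
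4. For a slowly switching consumer with several alerted levels, we find the sharp constant in the minimax long-run regret (Theorem 3). It can exceed the Markov constant. A cut condition decides whether distinguishing the levels improves on the constant of the level-blind calendar (Corollary 2).

### B. Related Work

The two-state model is related to Ross's inspection model [2] and to transmission over Gilbert–Elliott channels [3], [4]. Threshold results for many states were recently obtained by Krishna, Meshram and Kaza [5]. These works assume Markov dynamics.

Robust and distributionally robust Markov decision processes [6]–[8] let nature choose each transition law from a set, separately after each history. Our constraint fixes only the average over histories. Nature may use any conditional probability after one history, provided it compensates after others, so the robust Bellman equations of those works do not apply. Uncertainty sets given by overlapping marginals have been used in static optimization [9]. Here the decision maker is adaptive and chooses what to observe, under the one-sided feedback known as apple tasting [10].

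The closest earlier results we know concern minimax inspection [11]–[13]. They treat the detection of a single irreversible event. Randomized inspection dates appear in [13], and the square-root balance between inspection and delay appears in [12]. Our consumer switches back and forth, may recover and relapse unseen, and may pass through several levels.

We borrow three tools. Lemma 1 rests on Hunter's union bound [14] for a path. Lemma 2 adapts the greedy dual solution [16] of the Wagner–Whitin lot-sizing problem [15]. The duality in Theorem 3 is of a standard type for flows with several sources [17], [18]. The main new step is to turn these dual solutions into consumers against whom no adaptive policy does better.

Section II gives the model. Section III treats two states and Section IV treats several alerted levels. Section V concludes, and the longer proofs are in the appendices.

## II. System Model

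### A. Consumer with Two States

*1) Consumer Model.* In period $t=0,1,\dots$ the consumer's state $G_t$ is Normal ($N$) or Alerted ($A$).

**Modelling Assumption 1 (Survey statistics).** *The process $(G_t)$ is unaffected by coupons. It satisfies $\Pr[G_0=A]=p$ and, for every $t\ge1$,*
$$\Pr[G_t=A\mid G_{t-1}=N]=\lambda_{N,A},\qquad \Pr[G_t=A\mid G_{t-1}=A]=\lambda_{A,A}.$$

**Modelling Assumption 2 (Inertia).** *We have $0<\lambda_{N,A}\le\lambda_{A,A}<1$.*

Let $\mathcal C(p)$ be the set of all laws satisfying Assumption 1. The Markov chain of [1] is one of them. Write $\lambda=\lambda_{N,A}$ and $\mu=1-\lambda_{A,A}$.

All laws in $\mathcal C(p)$ have the same marginals $p_t=\Pr[G_t=A]$ and $x_t=1-p_t$. For $t\geq1$, the pair $(G_{t-1},G_t)$ equals $(A,N)$, $(N,A)$ and $(A,A)$ with respective probabilities
$$a_t=\mu p_{t-1},\qquad d_t=\lambda x_{t-1},\qquad e_t=(1-\mu)p_{t-1}.$$
We use the convention $G_{-1}=A$, so that $x_{-1}=0$, $p_{-1}=1$ and $(a_0,d_0,e_0)=(x_0,0,p_0)$. For all $t\ge0$,
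$$x_t=x_{t-1}+a_t-d_t,\qquad p_t=d_t+e_t,\qquad p_{t-1}=a_t+e_t .$$

*2) Retailer Model.* An untargeted coupon ($\mathsf{LP}$) costs $C_L$ and reveals nothing. A targeted coupon ($\mathsf{HP}$) reveals $G_t$. It is *accepted* at cost $C_{HN}$ if $G_t=N$ and *rejected* at cost $C_{HA}$ otherwise. Put
$$g=C_L-C_{HN}>0,\qquad \ell=C_{HA}-C_L>0,\qquad c=\frac{\ell}{g},\qquad \kappa=\frac1{1+c}.$$
A policy $\pi$ chooses each coupon using the earlier observations and a private random seed, which is independent of $(G_t)$.

*3) Max–Min Saving.* Fix a discount factor $\beta\in(0,1)$. Write the expected discounted cost of $\pi$ under a law $P$ as $C_L/(1-\beta)-S(\pi,P)$. Thus $S$ is the *saving* relative to never targeting. The retailer wants to maximize $\inf_{P\in\mathcal C(p)}S(\pi,P)$.

The *loss* $L_t$ is $g$ if $\mathsf{LP}$ goes to a Normal consumer, $\ell$ if $\mathsf{HP}$ goes to an Alerted consumer, and $0$ otherwise. Then
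$$S(\pi,P)=g\sum_{t\ge0}\beta^tx_t-\mathbb E\sum_{t\ge0}\beta^tL_t. \tag{1}$$

### B. Consumer with Multi-Level Alerted States

The levels are $0$ (Normal) and $1,\dots,K$ (Alerted), and an $\mathsf{HP}$ coupon reveals the level. The loss $L_t$ is $g$ for $\mathsf{LP}$ at level $0$. It is $\ell_k=C_{HA_k}-C_L>0$ for $\mathsf{HP}$ at level $k\ge1$, and $0$ otherwise.

The survey matrix is $\Lambda=I+\varepsilon Q$, where $\varepsilon$ is small and $Q$ is a fixed irreducible generator with stationary law $\nu$. Let $\mathcal C_\varepsilon$ be the set of coupon-independent laws with
$$\Pr[G_{t-1}=i,\ G_t=j]=\nu_i\Lambda_{ij}\qquad\text{for all } i,j \text{ and } t\ge1 .$$
The minimax long-run regret is
$$r_\varepsilon=\inf_\pi\sup_{P\in\mathcal C_\varepsilon}\ \limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}L_t .$$
Let $r^{\mathrm M}_\varepsilon$ be the same quantity when $P$ is known to be the stationary Markov chain with matrix $\Lambda$.

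## III. Optimal Policies with Known Survey Statistics

### A. Properties of Calendar Policies

A *campaign* on an interval $[s,t]$, where $t\le\infty$, offers $\mathsf{HP}$ from period $s$ until the first rejection or the end of the interval. A *calendar* is a family of disjoint intervals, fixed in advance. It runs a campaign on each and offers $\mathsf{LP}$ at all other times. Define
$$h_u=x_u-cd_u,\qquad R(s,u)=\sum_{v=s+1}^{u}a_v,$$
$$B(s,t)=g\sum_{u=s}^t\beta^u\big(h_u-R(s,u)\big)-\ell\beta^se_s. \tag{2}$$
The *guarantee* of a calendar is the sum of $B(s,t)$ over its intervals.

**Lemma 1.** *Under every law in $\mathcal C(p)$, a calendar saves at least its guarantee.*

*Proof.* Consider period $u$ of a campaign starting at $s$. If $G_u=N$, then either $G_s=\dots=G_u=N$ or a transition $A\to N$ occurs in $(s,u]$. So an acceptance occurs at $u$ with probability at least $x_u-R(s,u)$. A rejection at $u>s$ requires a transition $N\to A$, so it has probability at most $d_u$. A rejection at $s$ has probability $d_s+e_s$. Summing gives (2). ∎

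Maximizing the guarantee is a lot-sizing problem with lost sales. An order at $s$ has set-up cost $\ell\beta^se_s$. Serving period $u$ from it brings revenue $g\beta^uh_u$ and holding cost $g\beta^uR(s,u)$. The next lemma constructs dual variables for this problem.

**Lemma 2.** *Let $\lambda\le\kappa$. There are numbers $Z_u\in[0,h_u]$, $u\ge0$, such that*

1. *$\sum_{u\ge s}\beta^u\,(Z_u-R(s,u))^+\le c\beta^se_s$ for all $s\ge0$;*
2. *$Z_{u+1}\le Z_u+a_{u+1}$ for all $u\ge 0$;*
3. *some calendar has guarantee $g\sum_{u\ge0}\beta^u(h_u-Z_u)$.*

*Proof.* First,
$$h_u-a_u=x_{u-1}-(1+c)d_u=(1-\lambda/\kappa)\,x_{u-1}\ge0. \tag{3}$$
Also $x_u\ge(1-\lambda)x_{u-1}\ge\frac{c}{1+c}x_{u-1}$, which gives
$$h_{u+1}-a_{u+1}-h_u=\lambda\big(cx_{u-1}-(1+c)x_u\big)\le0. \tag{4}$$

For $t=0,1,\dots$ in turn, let $Z_t$ be the largest number in $[0,h_t]$ such that
$$\sum_{u=s}^t\beta^u(Z_u-R(s,u))^+\le c\beta^se_s\qquad\text{for all } 0\le s\le t. \tag{5}$$
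The value $0$ is admissible by induction, so $Z_t$ exists. Property 1 follows.

By maximality, one of two cases holds.

*Case 1: $Z_t=h_t$.* Then (4) gives $Z_{t+1}\le h_{t+1}\le Z_t+a_{t+1}$.

*Case 2: for some $s\le t$, (5) is an equality and $Z_t\ge R(s,t)$.* The constraint for $(s,t+1)$ then forces $Z_{t+1}\le R(s,t+1)\le Z_t+a_{t+1}$.

This proves property 2. Hence $Z_u-R(s,u)$ is nonincreasing in $u\ge s$. In Case 2 the positive parts in (5) can therefore be removed, and (2) becomes
$$B(s,t)=g\sum_{u=s}^t\beta^u(h_u-Z_u).$$

By induction, for each $t$ some calendar inside $[0,t]$ has guarantee $g\sum_{u\le t}\beta^u(h_u-Z_u)$. The calendar for $t=-1$ is empty. In Case 1 we keep the calendar for $t-1$. In Case 2 we add $[s,t]$ to the calendar for $s-1$.

Encode a calendar by labelling each period "start", "continue" or "idle". Along a subsequence of our calendars, every label converges. The contribution of period $u$ to the guarantee depends only on the labels up to $u$, and it is $O((u+1)\beta^u)$. Dominated convergence gives property 3. ∎

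### B. Optimal Policy Structure

Let $U(p)$ be the supremum of the guarantees of all calendars.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\beta\in(0,1)$ and $p\in[0,1]$, there are a calendar $\pi^*$ and a law $P^*\in\mathcal C(p)$ such that*
$$S(\pi,P^*)\le U(p)\le S(\pi^*,P)$$
*for all policies $\pi$ and all $P\in\mathcal C(p)$. If $\lambda\le\kappa$, then $U(p)=g\sum_u\beta^u(h_u-Z_u)$. If $\lambda>\kappa$, then $U(p)=(gx_0-\ell p_0)^+$.*

The proof is in Appendix A. The law $P^*$ pairs the consumers who recover in a given period with decoys who remain alerted. The decoys are just numerous enough that the cost of targeting them cancels the gain from finding the recovered consumers, whenever the retailer looks. Property 1 of Lemma 2 says that the survey leaves enough alerted consumers to serve as decoys.

A *stationary start* means $p=\lambda/(\lambda+\mu)$. In that case write $x=1-p$ and $\sigma=\lambda x=\mu p$. Put
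$$I_n=\sum_{j<n}\beta^j,\qquad m_n=\frac1{I_n}\sum_{j<n}j\beta^j,$$
where the sums start at $j=0$.

**Corollary 1.** *For a stationary start, let $n$ be the least positive integer with*
$$\sum_{j<n}(n-j)\beta^j\ \ge\ \frac{\ell}{g}\cdot\frac{\lambda_{A,A}}{1-\lambda_{A,A}}. \tag{6}$$
*Then*
$$(1-\beta)U(p)=\Big(gx-\ell\sigma-\frac{\ell(p-\sigma)}{I_n}-g\sigma m_n\Big)^+. \tag{7}$$
*If (7) is positive, it is max–min optimal to offer $\mathsf{HP}$ exactly at the multiples of $n$ and in each period following an acceptance. Otherwise it is max–min optimal never to target.*

The proof is in Appendix B. The probability $\lambda_{N,A}$ affects whether the retailer targets at all, but it does not enter (6).

### C. Comparison with the Threshold Policy

Let $V(p)$ be the optimal saving against the Markov chain.

**Theorem 2.** *For a stationary start and every $\beta\in(0,1)$,*
$$0\le(1-\beta)\big(V(p)-U(p)\big)\le(1+p)\,\ell\lambda\le2\ell\lambda .$$

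The proof is in Appendix C. To see the scale of the bound, let $\beta\uparrow1$ and then let $\lambda,\mu\to0$ at a fixed ratio. By (7), the max–min saving per period falls short of $gx$ by $(1+o(1))\sqrt{2g\ell p\sigma}$, which has order $\sqrt\lambda$. Knowing that the consumer is Markov recovers a vanishing fraction of this amount.

The threshold policy has a weaker guarantee. Suppose $\lambda\le\kappa$ and $V(p)>0$. From a stationary start it is then a *restart policy*: it offers $\mathsf{HP}$ at time $0$, one period after each acceptance, and $n$ periods after each rejection, for some fixed $n$ (Appendix C).

**Proposition 1.** *For a stationary start and $n\le1/\lambda$, there is a stationary law in $\mathcal C(p)$ under which the restart policy with wait $n$ has long-run saving per period*
$$gx-\ell\sigma-\frac{\ell(p-\sigma)}n-g\sigma(n-1). \tag{8}$$

*Proof.* Take a stationary alternating renewal process. Its Normal spells have length at least $n$ and mean $1/\lambda$. Its Alerted spells have lengths in $\{1,n+1,2n+1,\dots\}$ and mean $1/\mu$. Cycles occur at rate $\sigma$, and the law lies in $\mathcal C(p)$.

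The policy cannot miss a complete Normal spell. After its first acceptance, it is therefore rejected in the first period of every Alerted spell. A spell of length $kn+1$ produces $k+1$ rejections, and the first $n-1$ periods of the next Normal spell are missed. The mean saving per cycle is
$$g(1/\lambda-n+1)-\ell-\ell(1/\mu-1)/n .$$
The renewal–reward theorem gives (8). ∎

As $\beta\uparrow1$, the calendar of period $n$ guarantees (8) with the last term halved. A consumer can time her recovery against a clock that her own rejection starts. She cannot do so against fixed dates, because the survey fixes the probability of a recovery on every date.

For example, take the costs $C_L=3$, $C_{HN}=1$, $C_{HA}=12$ used in [1], with $\lambda_{N,A}=0.1$ and $\lambda_{A,A}=0.7$. For $\beta$ near $1$, both (6) and the Markov optimum computed from (13) below give $n=5$. The consumer of Proposition 1 can have Normal spells of length $10$, and Alerted spells of length $1$ or $6$ with probabilities $8/15$ and $7/15$. The limiting savings per period are as follows.

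| Policy | Consumer | Saving |
|---|---|---|
| Threshold | Markov chain | $\approx 0.406$ |
| Threshold | Proposition 1 | $-0.09$ |
| Calendar | any law in $\mathcal C(p)$ | at least $0.21$ |

## IV. Consumers with Multi-Level Alerted States

With several levels, a consumer can stay a long time at one level and then pass quickly through others on her way to Normal. The survey limits only how often each transition is used, so it acts as a set of edge capacities.

For $i\ne j$ put $w_{ij}=\nu_iQ_{ij}$. For $E\subseteq\{1,\dots,K\}$ put
$$w(\partial E)=\sum_{i\in E,\ j\notin E}w_{ij},$$
where $j=0$ is included. The recovery rates that can be routed to level $0$ form the set
$$\mathcal F=\Big\{f\in\mathbb R_+^K:\ \sum_{k\in E}f_k\le w(\partial E)\ \text{ for all } E\Big\}.$$
For $\phi\in(0,\infty)^K$, with $\phi_0=0$, define
$$\Phi(\phi)=\sum_{k=1}^K\frac{\ell_k\nu_k}{\phi_k}+\frac g2\sum_{i\ne j}w_{ij}(\phi_i-\phi_j)^+ .$$

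**Theorem 3.** *In the model of Section II-B, $r_\varepsilon=\Gamma\sqrt\varepsilon+O(\varepsilon^{2/3})$ as $\varepsilon\to0$, where*
$$\Gamma=\max_{f\in\mathcal F}\sum_{k=1}^K\sqrt{2g\ell_k\nu_kf_k}=\min_\phi\Phi(\phi). \tag{9}$$
*For each small $\varepsilon$, a single stationary law forces the lower bound on all policies. For the Markov chain, $r^{\mathrm M}_\varepsilon=(\Gamma_{\mathrm M}+o(1))\sqrt\varepsilon$, where*
$$\Gamma_{\mathrm M}=\sum_{k=1}^K\sqrt{2g\ell_k\nu_kw_{k0}}.$$

The proof is in Appendix D. A minimizer of $\Phi$ gives the policy: while it keeps seeing level $k$, the retailer targets about once every $\phi_k/\sqrt\varepsilon$ periods.

Put
$$W=\sum_{k\ge1}w_{k0},\qquad \bar\ell=\sum_{k\ge1}\ell_k\nu_k,\qquad \Gamma_0=\sqrt{2g\bar\ell W}.$$

**Corollary 2.** *We have $\Gamma_{\mathrm M}\le\Gamma\le\Gamma_0$. Moreover:*

1. *$\Gamma=\Gamma_{\mathrm M}$ if and only if $Q_{i0}/\ell_i\ge Q_{j0}/\ell_j$ for all alerted levels $i,j$ with $Q_{ij}>0$.*
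2. *$\Gamma=\Gamma_0$ if and only if $w(\partial E)\ge (W/\bar\ell)\sum_{k\in E}\ell_k\nu_k$ for all $E$. In that case a periodic calendar that ignores the alerted levels is minimax to first order.*

The proof is in Appendix E. Suppose the alerted levels communicate without passing through Normal. By part 1, the Markov chain is then a first-order worst case only if $Q_{k0}/\ell_k$ is the same at all of them.

As an illustration, slow down the three-level example of [1], for which
$$I+Q=\begin{pmatrix}0.7&0.2&0.1\\0.2&0.5&0.3\\0.1&0.2&0.7\end{pmatrix},\qquad (g,\ell_1,\ell_2)=(6,3,13).$$
Here $\nu=(9,8,11)/28$ and $(w_{10},w_{20},w_{12},w_{21})=(16,11,24,22)/280$. Every nonempty $E$ has $w(\partial E)\ge W$. Hence $\Gamma=\Gamma_0\approx1.13\,\Gamma_{\mathrm M}$. To first order, a retailer who trusts only this survey gains nothing by telling the two alerted levels apart.

## V. Conclusions

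For a two-state consumer known only through one-step statistics, the best guarantee is achieved by targeting campaigns whose starting dates are fixed in advance. From a stationary start, little is lost relative to the Markov optimum when alerts are rare. For several slowly switching levels, the guarantee is governed by the cuts of the transition network, and the Markov model can understate the leading term of the regret.

The multi-level result is asymptotic, and the exact value at fixed $\varepsilon$ remains open. We have also not treated the noisy feedback or the coupon-dependent transitions of [1].

## Appendix A: Proof of Theorem 1

Suppose first that $\lambda>\kappa$, and let $P^*$ be the Markov chain. For $t\ge1$, the conditional probability of $G_t=A$ given the past is at least $\lambda$, by Assumption 2. An $\mathsf{HP}$ coupon at such a time has negative expected saving. So no policy saves more than $(gx_0-\ell p_0)^+=B(0,0)^+$. The empty calendar or the calendar $\{[0,0]\}$ guarantees this amount.

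Now let $\lambda\le\kappa$. By (1) and Lemmas 1 and 2, it suffices to construct $P^*\in\mathcal C(p)$ under which every policy satisfies
$$\mathbb E\sum_u\beta^uL_u\ge\sum_u\beta^u(\ell d_u+gZ_u). \tag{10}$$

**Step 1: Cohort sizes.** For $0\le v\le u$ define
$$z_{v,u}=\min\{a_v,\ (Z_u-R(v,u))^+\},\qquad b_{v,u}=\frac1c\sum_{j\ge0}\beta^jz_{v,u+j}.$$
Both are nonincreasing in $u$, by property 2 of Lemma 2. We have
$$z_{v,u}=(Z_u-R(v,u))^+-(Z_u-R(v-1,u))^+$$
and $R(-1,u)\ge x_u\ge Z_u$. Telescoping, and then using property 1, gives
$$\sum_{v=0}^sz_{v,u}=(Z_u-R(s,u))^+\quad(-1\le s\le u),\qquad\quad \sum_{v=0}^ub_{v,u}\le e_u. \tag{11}$$

**Step 2: The consumer.** Besides her state, the consumer may carry a tag $v$, which is the period in which she received it. At time $-1$ she is Alerted and untagged. We maintain the marginals $x_u,p_u$ and the identities
$$\Pr[G_u=N,\text{ tag } v]=z_{v,u},\qquad \Pr[G_u=A,\text{ tag } v]=b_{v,u}\qquad(v\le u). \tag{12}$$
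The move from $u-1$ to $u$ uses fresh randomness and has three parts.

(a) A consumer with tag $v$ keeps her state and tag with probability $z_{v,u}/z_{v,u-1}$ if she is Normal, and $b_{v,u}/b_{v,u-1}$ if she is Alerted. Otherwise she loses the tag. Ratios on null events are irrelevant here and below.

Let $F_u^N$ be the event that she is now untagged and $G_{u-1}=N$. Define $F_u^A$ likewise. By (11), the bound $Z_u\le h_u$, and (3),
$$\Pr[F_u^N]=x_{u-1}-(Z_u-a_u)^+\ge x_{u-1}-(h_u-a_u)=(1+c)d_u .$$
Also
$$\Pr[F_u^A]=a_u+e_u-\sum_{v<u}b_{v,u}.$$

(b) On $F_u^N$ she stays untagged. She becomes Alerted with conditional probability $q_u=d_u/\Pr[F_u^N]$, which is at most $\kappa$.

(c) The event $F_u^A$ is split at random into four events.

| State at $u$ | Tag | Unconditional probability |
|---|---|---|
| $N$ | $u$ | $z_{u,u}$ |
| $A$ | $u$ | $b_{u,u}$ |
| $N$ | none | $a_u-z_{u,u}$ |
| $A$ | none | $e_u-\sum_{v\le u}b_{v,u}$ |

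These numbers are nonnegative, by the definition of $z_{u,u}$ and by (11). They sum to $\Pr[F_u^A]$.

The identities (12) are preserved. The transitions $A\to N$ and $N\to A$ have probabilities exactly $a_u$ and $d_u$. So the law $P^*$ of $(G_u)$ belongs to $\mathcal C(p)$.

**Step 3: Loss on $F_u^N$.** Condition on $F_u^N$, the seed and all states before $u$. The coupon at $u$ is then determined, and $G_u=A$ with probability $q_u$. The conditional expected loss is at least $\min\{\ell q_u,\ g(1-q_u)\}$. This equals $\ell q_u$, because $q_u\le\kappa$. Hence
$$\mathbb E[L_u;F_u^N]\ge\ell d_u .$$

**Step 4: Loss on tag $v$.** Condition on $F_v^A$, the seed and all states before $v$. Since $\mathsf{LP}$ reveals nothing, the time $s\in[v,\infty]$ of the first $\mathsf{HP}$ coupon from period $v$ onward is determined.

Receiving and keeping tag $v$ depend only on fresh randomness. So the conditional probabilities of the events in (12) are $z_{v,u}/\Pr[F_v^A]$ and $b_{v,u}/\Pr[F_v^A]$.

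Count only the Normal periods missed before $s$ and a rejection at $s$. The conditional discounted loss incurred while the tag is $v$, multiplied by $\Pr[F_v^A]$, is at least
$$g\sum_{v\le u<s}\beta^uz_{v,u}+\ell\beta^sb_{v,s}=g\sum_{u\ge v}\beta^uz_{v,u}.$$
The second term on the left is absent if $s=\infty$. The right side does not depend on $s$. Therefore
$$\sum_u\beta^u\,\mathbb E[L_u;\text{ tag } v\text{ at time } u]\ge g\sum_{u\ge v}\beta^uz_{v,u}.$$

For each $u$, the event $F_u^N$ and the events "tag $v$ at time $u$" are pairwise disjoint. Also $\sum_{v\le u}z_{v,u}=Z_u$, by (11). Adding the bounds of Steps 3 and 4 gives (10). ∎

## Appendix B: Proof of Corollary 1

For $a,b>0$ let $\psi(n)=a/I_n+bm_n$. Then $\psi(n+1)$ is a weighted average of $\psi(n)$ and $bn$, with positive weights. Moreover,
$$\psi(n)\le bn\iff\sum_{j<n}(n-j)\beta^j\ge a/b .$$
The sum increases to infinity with $n$. So $\psi$ decreases until the first $n$ at which this inequality holds, and it is nondecreasing afterwards.

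Take $a=\ell(p-\sigma)$ and $b=g\sigma$. Then $a/b=c(1-\mu)/\mu$, so the integer $n$ in (6) minimizes $\psi$. For a stationary start, (2) reads
$$B(s,s+k-1)=\beta^sI_k\,\big(gx-\ell\sigma-\psi(k)\big).$$
This includes $s=0$, since the first period of any campaign contributes $\beta^s(gx-\ell p)$. It extends to $k=\infty$ by taking limits.

The weights $\beta^sI_k$ of disjoint intervals sum to at most $1/(1-\beta)$. Hence $(1-\beta)U(p)$ is at most the right side of (7). Consecutive campaigns of length $n$ attain this bound if it is positive, and the empty calendar attains it otherwise. Theorem 1 completes the proof. ∎

## Appendix C: Proof of Theorem 2

The Markov chain lies in $\mathcal C(p)$, so $V\ge U$. If $\lambda>\kappa$ then $V=U$, by Appendix A. Since $U\ge0$, we may assume that $\lambda\le\kappa$ and $J:=(1-\beta)V>0$.

We use the following fact from [1, Section II-A and Corollary 1]. Against the Markov chain, some optimal policy is a deterministic function of the current belief in $A$ and offers $\mathsf{HP}$ whenever that belief is at most $\kappa$.

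This policy offers $\mathsf{HP}$ at time $0$, since otherwise the belief stays at $p$ and $V=0$. After an acceptance the belief is $\lambda\le\kappa$, and after a rejection it is always $\lambda_{A,A}$. So the policy is a restart policy with some wait $n\le\infty$.

**Step 1: The Markov value.** Put $\rho=1-\lambda-\mu\in[0,1)$ and $H_n=\sum_{j<n}(\beta\rho)^j$. Write the policy's expected savings, given $G_0=N$ and given $G_0=A$, as $V+p\Delta$ and $V-x\Delta$. By the Markov property,
$$V+p\Delta=g+\beta(V+p\rho\Delta),\qquad V-x\Delta=-\ell+\beta^n(V-x\rho^n\Delta).$$
Eliminating $\Delta$ gives
$$J=\frac{gxH_n-\ell p}{pI_n+xH_n},\qquad\text{equivalently}\qquad gx-J=\frac{\ell p}{H_n}+Jp\,\frac{I_n-H_n}{H_n}. \tag{13}$$

For $0\le i<n$ let $\eta_i=\sum_{i<j<n}\beta^{j-i}$. Both $\eta_i$ and $\rho^i$ are nonincreasing in $i$. Under weights proportional to $\beta^i$, the mean of $\eta_i$ is $m_n$. In particular $m_n\le\eta_0\le I_n$ for every $n$. Chebyshev's sum inequality gives
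$$I_n-H_n=(1-\rho)\sum_{i<n}\beta^i\rho^i\eta_i\ge(1-\rho)H_nm_n .$$
Since $p(1-\rho)=\lambda$ and $H_n\le I_n$, (13) implies
$$D:=gx-J\ \ge\ \theta(n),\qquad\text{where }\ \theta(k):=\frac{\ell p}{I_k}+J\lambda m_k .$$

**Step 2: Choice of a calendar.** By Appendix B, $\theta$ has a finite minimizer $k$, and $D\ge\theta(k)$. The weighted-average property gives $J\lambda(k-1)\le\theta(k)$. As $m_k\le(k-1)/2$, we have $2J\lambda m_k\le\theta(k)$. Together with $m_k\le I_k$, this gives
$$J\lambda m_k\le \frac{\ell p}{I_k},\qquad m_k\,\theta(k)\le2\ell p .$$

If $\lambda m_k>1$, then $J<\ell p/I_k\le\ell p/m_k<\ell p\lambda$, and the claim follows from $U\ge0$.

If $\lambda m_k\le1$, use the calendar of period $k$. Since $g\sigma=(J+D)\lambda$,
$$\begin{aligned}(1-\beta)U&\ge gx-\ell\sigma-\frac{\ell p}{I_k}-g\sigma m_k\\&=J-\ell\sigma-\theta(k)+D(1-\lambda m_k)\\&\ge J-\ell\sigma-\lambda m_k\theta(k)\\&\ge J-\ell\lambda(x+2p).\end{aligned}$$
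Finally, $x+2p=1+p$. ∎

## Appendix D: Proof of Theorem 3

Implied constants depend only on $Q$, the costs and the chosen $\phi$. Put $M=\lceil\varepsilon^{-2/3}\rceil$.

**Step 1: Duality.** For $f\in\mathcal F$ and any $\phi$,
$$\sum_kf_k\phi_k=\int_0^\infty\sum_{k:\,\phi_k>s}f_k\,ds\le\int_0^\infty w(\partial\{\phi>s\})\,ds=\sum_{i\ne j}w_{ij}(\phi_i-\phi_j)^+ .$$
By the AM–GM inequality, $\sum_k\sqrt{2g\ell_k\nu_kf_k}\le\Phi(\phi)$.

The convex function $\Phi$ tends to infinity when some $\phi_k\to0$. By irreducibility it also does so when some $\phi_k\to\infty$. So it has a minimizer $\phi$.

The subgradient condition at $\phi$ gives numbers $y_{ij}\in[0,w_{ij}]$, equal to $w_{ij}$ if $\phi_i>\phi_j$ and to $0$ if $\phi_i<\phi_j$, such that
$$f^*_k:=\sum_j(y_{kj}-y_{jk})=\frac{2\ell_k\nu_k}{g\phi_k^2}\qquad(k\ge1).$$
Thus $y$ is a feasible flow with supplies $f_k^*$ and sink $0$. In particular $f^*\in\mathcal F$. Also
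$$\sum_{i\ne j}w_{ij}(\phi_i-\phi_j)^+=\sum_{i\ne j}y_{ij}(\phi_i-\phi_j)=\sum_kf_k^*\phi_k .$$
Both inequalities above are therefore equalities for $(f^*,\phi)$. This proves the equality in (9).

**Step 2: A policy.** Fix any $\phi$. Put $n_k=\lceil\phi_k/\sqrt\varepsilon\rceil$ and $n'=\lceil\varepsilon^{-1/3}\rceil$. Divide time into blocks of length $M$. In the first period of a block the retailer offers $\mathsf{HP}$ and sees a level $k$. It then uses two modes.

- *Slow mode*, entered if $k\ge1$. Draw a uniform residue class modulo $n_k$. Offer $\mathsf{HP}$ in the periods of this class until a level other than $k$ is seen or the block ends.
- *Fast mode*, used for the rest of the block, and from the outset if $k=0$. Offer $\mathsf{HP}$ in every $n'$-th period of the block and after every acceptance.

Fix the consumer's path in the block, and let $\xi$ be its number of level changes. There are three kinds of loss.

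First, if $k\ge1$, rejections at level $k$ in the first period or in slow mode cost at most $\ell_k(1+M/n_k)$ in expectation.

Second, consider all other rejections and the Normal periods missed in fast mode. There are none if $\xi=0$. Otherwise there are at most $\xi+M/n'+2$ such rejections, and at most $n'$ such missed periods per Normal spell. Their total cost is $O(\xi\varepsilon^{-1/3})$.

Third, Normal periods may be missed in slow mode. Call a maximal interval of the block on which the level differs from $k$ an *excursion* if it contains a Normal period. The $i$-th period of an excursion can be missed in slow mode only if the residue class avoids its first $i$ periods. So the expected number missed in one excursion is at most
$$\sum_{i\ge1}\Big(1-\frac i{n_k}\Big)^+=\frac{n_k-1}2\le\frac{\phi_k}{2\sqrt\varepsilon}. \tag{14}$$

Between the period preceding an excursion and its first Normal period, $\phi_{G_t}$ falls from $\phi_k$ to $0$. Different excursions use disjoint sets of transitions for this. The third kind of loss is therefore at most
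$$\frac g{2\sqrt\varepsilon}\sum_t(\phi_{G_{t-1}}-\phi_{G_t})^+$$
in expectation, where the sum runs over the transitions in the block.

The expectations of all three bounds depend only on the laws of consecutive pairs. In particular $\mathbb E\xi=O(\varepsilon M)$. So under every law in $\mathcal C_\varepsilon$, the expected loss per block is at most $M\sqrt\varepsilon\,\Phi(\phi)+O(1)$. Taking $\phi$ optimal gives $r_\varepsilon\le\Gamma\sqrt\varepsilon+O(\varepsilon^{2/3})$.

**Step 3: A family of consumers.** Suppose the capacities are written as
$$w_{ij}=\sum_\gamma\omega_\gamma\,\mathbf 1\{(i,j)\in\gamma\},\qquad\omega_\gamma\ge0, \tag{15}$$
where $\gamma$ ranges over simple directed paths. Let $f_k$ be the total weight of the paths from $k$ to $0$.

Define a hidden Markov chain with a *resting* state at each level, and a *transit* state for each pair of a path and one of its interior vertices. Put
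$$\tilde\nu_i=\nu_i-\varepsilon\sum_{\gamma:\ i\text{ is interior to }\gamma}\omega_\gamma .$$
A consumer resting at $i$ sets out along a path $\gamma$ that starts at $i$ with probability $\varepsilon\omega_\gamma/\tilde\nu_i$, and otherwise stays. She spends one period at each interior level of $\gamma$ and then rests at its last level. These are valid probabilities for small $\varepsilon$.

Give the resting states masses $\tilde\nu_i$, and give each transit state of $\gamma$ mass $\varepsilon\omega_\gamma$. Since $\sum_{j\ne i}w_{ij}=\sum_{j\ne i}w_{ji}$, the paths starting at $i$ and the paths ending at $i$ have equal total weight. So these masses are stationary.

Under them the level has law $\nu$, and a change from $i$ to $j$ has probability $\varepsilon w_{ij}$, by (15). The level process therefore lies in $\mathcal C_\varepsilon$.

**Step 4: Loss against these consumers.** Fix a policy and label the periods of a block $1,\dots,M$. Condition on the seed and the entire past, and suppose that the consumer rests at $k\ge1$ in the period before the block.

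Let $\mathcal T$ be the set of periods in the block in which the policy would offer $\mathsf{HP}$ if the level stayed at $k$. Put $j=|\mathcal T|$. Let $t^+$ be the first element of $\mathcal T\cup\{M+1\}$ that is at least $t$. For a suitable constant $C$, consider the following disjoint events.

- She rests at $k$ throughout. This has probability at least $1-C\varepsilon M$ and costs $\ell_kj$.
- For a given $t\le M$, she first leaves $k$ in period $t$, follows a path to $0$, and does not leave $0$ within the block. This has probability at least $(1-C\varepsilon M)\varepsilon f_k/\nu_k$. No $\mathsf{HP}$ coupon is offered in $[t,t^+)$, so it costs at least $g(t^+-t-K)^+$.

The set $\mathcal T\cup\{M+1\}$ divides $\{1,\dots,M+1\}$ into $j+1$ intervals, each ending at one of its elements. An interval of length $l$ contributes $l(l-1)/2$ to $\sum_t(t^+-t)$. By convexity,
$$\sum_{t=1}^M(t^+-t)\ge\frac{M^2}{2(j+1)}-M .$$
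The conditional expected loss is therefore at least
$$(1-C\varepsilon M)\Big[\ell_kj+\frac{g\varepsilon f_k}{\nu_k}\Big(\frac{M^2}{2(j+1)}-(K+1)M\Big)\Big]\ge M\sqrt{\frac{2g\ell_k\varepsilon f_k}{\nu_k}}-O(1).$$
Here we used the AM–GM inequality and $\varepsilon^{3/2}M^2=O(1)$.

Multiply by $\tilde\nu_k=\nu_k-O(\varepsilon)$, sum over $k$, and divide by $M$. Every policy has long-run regret at least
$$\sqrt\varepsilon\sum_k\sqrt{2g\ell_k\nu_kf_k}-O(\varepsilon^{2/3}). \tag{16}$$

Now decompose the flow $y$ of Step 1 into cycles and simple paths to $0$. The paths starting at $k$ have total weight $f_k^*$. Discard the cycles, and cover all unused capacity by one-edge paths. This gives (15) with $f_k\ge f_k^*$. Hence $r_\varepsilon\ge\Gamma\sqrt\varepsilon-O(\varepsilon^{2/3})$.

**Step 5: The Markov chain.** If (15) uses only one-edge paths, Step 3 produces the Markov chain, and $f_k=w_{k0}$. So (16) gives the lower bound on $r^{\mathrm M}_\varepsilon$.

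For the upper bound use the policy of Step 2. A block with $\xi=1$ that starts at $k$ has an excursion only if its change is $k\to0$. This event has probability at most $\varepsilon Mw_{k0}$. Blocks with $\xi\ge2$ contribute at most $\mathbb E[\xi(\xi-1)]=O(\varepsilon^2M^2)$ excursions in expectation. By (14), the regret is at most
$$\sqrt\varepsilon\sum_k\Big(\frac{\ell_k\nu_k}{\phi_k}+\frac g2w_{k0}\phi_k\Big)+O(\varepsilon^{2/3})$$
for each fixed $\phi$. The infimum of the sum over $\phi$ is $\Gamma_{\mathrm M}$. ∎

## Appendix E: Proof of Corollary 2

**Part 1.** The vector $f_k=w_{k0}$ lies in $\mathcal F$, so $\Gamma\ge\Gamma_{\mathrm M}$.

Suppose the stated condition holds. Every alerted level has a path to $0$, and $Q_{k0}/\ell_k$ is nonincreasing along its alerted part. Hence all $Q_{k0}$ are positive. Put $\phi_k=\sqrt{2\ell_k/(gQ_{k0})}$. This vector does not decrease along any edge between alerted levels, so $\Phi(\phi)=\Gamma_{\mathrm M}$. Thus $\Gamma=\Gamma_{\mathrm M}$.

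Suppose instead that $Q_{ij}>0$ and $Q_{i0}/\ell_i<Q_{j0}/\ell_j$. Start from $f_k=w_{k0}$ and move an amount $\delta\le\min\{w_{ij},w_{j0}\}$ from $f_j$ to $f_i$. The vector stays in $\mathcal F$, because any set containing $i$ but not $j$ has spare capacity at least $w_{ij}$. At the starting point, the $k$-th partial derivative of the concave objective in (9) is $\sqrt{g\ell_k/(2Q_{k0})}\in(0,\infty]$. It is larger for $i$ than for $j$. So a small $\delta>0$ gives $\Gamma>\Gamma_{\mathrm M}$.

**Part 2.** Every $f\in\mathcal F$ has $\sum_kf_k\le W$. By the Cauchy–Schwarz inequality,
$$\sum_k\sqrt{2g\ell_k\nu_kf_k}\le\Gamma_0,$$
with equality exactly when $f_k=W\ell_k\nu_k/\bar\ell$ for all $k$. The cut condition says that this vector lies in $\mathcal F$.

Finally, apply the proof of Lemma 1 to the calendar of period $n$. Under every law in $\mathcal C_\varepsilon$, its regret is at most
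$$\frac{\bar\ell}{n}+\frac{g\varepsilon W(n-1)}2+\varepsilon\sum_k\ell_kw_{0k}.$$
For $n=\big\lceil\sqrt{2\bar\ell/(g\varepsilon W)}\,\big\rceil$ this is at most $\Gamma_0\sqrt\varepsilon+O(\varepsilon)$. ∎

## References

[1] C. Huang, L. Sankar and A. D. Sarwate, "Designing incentive schemes for privacy-sensitive users," arXiv:1508.01818, 2015.

[2] S. M. Ross, "Quality control under Markovian deterioration," *Management Science*, vol. 17, 1971.

[3] A. Laourine and L. Tong, "Betting on Gilbert–Elliot channels," *IEEE Trans. Wireless Communications*, vol. 9, 2010.

[4] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access," *IEEE Trans. Information Theory*, vol. 56, 2010.

[5] A. Krishna, R. Meshram and K. R. Kaza, "Optimal threshold type policies for partially observable restless bandits," arXiv:2609.13886, 2026.

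[6] G. N. Iyengar, "Robust dynamic programming," *Mathematics of Operations Research*, vol. 30, 2005.

[7] A. Nilim and L. El Ghaoui, "Robust control of Markov decision processes with uncertain transition matrices," *Operations Research*, vol. 53, 2005.

[8] H. Nakao, R. Jiang and S. Shen, "Distributionally robust partially observable Markov decision process with moment-based ambiguity," *SIAM J. Optimization*, vol. 31, 2021; arXiv:1906.05988.

[9] X. V. Doan, X. Li and K. Natarajan, "Robustness to dependency in portfolio optimization using overlapping marginals," *Operations Research*, vol. 63, 2015.

[10] D. P. Helmbold, N. Littlestone and P. M. Long, "Apple tasting," *Information and Computation*, vol. 161, 2000.

[11] C. Derman, "On minimax surveillance schedules," *Naval Research Logistics Quarterly*, vol. 8, 1961.

[12] J. B. Keller, "Optimum checking schedules for systems subject to random failure," *Management Science*, vol. 21, 1974.

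[13] H. Diamond, "Minimax policies for unobservable inspections," *Mathematics of Operations Research*, vol. 7, 1982.

[14] D. Hunter, "An upper bound for the probability of a union," *J. Applied Probability*, vol. 13, 1976.

[15] H. M. Wagner and T. M. Whitin, "Dynamic version of the economic lot size model," *Management Science*, vol. 5, 1958.

[16] A. Wagelmans, S. van Hoesel and A. Kolen, "Economic lot sizing: An $O(n\log n)$ algorithm that runs in linear time in the Wagner–Whitin case," *Operations Research*, vol. 40, 1992.

[17] N. Megiddo, "Optimal flows in networks with multiple sources and sinks," *Mathematical Programming*, vol. 7, 1974.

[18] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Mathematics of Operations Research*, vol. 5, 1980.
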